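# Selective Sample Splitting without Weights: A Parity Construction and Its Sharp Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far selective sample splitting for open-set conformal classification can be improved. The scheme of Xie, Zhou, Liang, Favaro and Sesia reserves rare labels for training, but it still loses some labels and must reweight the calibration data. We show that both costs are avoidable. Locking a random odd-size subset of each class into the training set preserves every observed label, and leaves the calibration points exactly exchangeable with a test point whose label has been seen. Up to half of the observations with repeated labels can be held out in this way, and no rule can do better on any sample containing a singleton. At a calibration rate $\rho\in[1/2,1-\alpha]$, the best worst-case miscoverage without weights is $2\rho\alpha$ instead of $\alpha$. When each observation has $d\ge2$ labels, the threshold becomes $(d-1)^{d-1}/d^d$, Shearer's constant for the Lovász local lemma. Under sparse uniform sampling, every label-preserving rule with asymptotically uniform weights must agree locally with ours.

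## 1 Introduction

### 1.1 Background and Motivation

Split conformal prediction [2] fits a model on one part of the data and calibrates it on the other. If many classes are rare, a uniform random split removes entire classes from the training set. Xie et al. [1, Section 4.5] address this with *selective splitting*. Their recommended rule trains on all singletons, meaning observations whose label appears once, and holds out each other observation independently with probability $\rho$. Weights then restore coverage for previously seen labels, while new labels are handled by a separate Good–Turing test.

This rule has two costs. First, it still loses $\sum_{k\ge2}M_k\rho^k$ labels on average, where $M_k$ counts the labels appearing $k$ times. Second, the weights reduce the effective calibration size, for example to 87.6% at $\rho=0.3$ in [1, Table A1], and results for i.i.d. holdout samples no longer apply. Both costs may look inherent in any split that depends on the labels. We determine when they can be removed.

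### 1.2 Preview of Contributions and Paper Outline

First, in Section 3 we introduce *parity splitting*. For every $\rho\le1/2$, it holds out each observation with the same probability as the rule of [1], but it loses no label and needs no weights. With i.i.d. data, its calibration set is an exact i.i.d. sample from the population restricted to the seen labels. It also allows a prescribed calibration size, which the guarantee in [1] does not cover, and it extends to cross-validation, a direction left open there.

Second, in Section 4 we show that one half is the limit for all rules, including those that use the features. We also find the exact loss of coverage beyond this limit.

Third, in Section 5 we consider observations with several labels, such as a user and an item. We identify the threshold for any number of labels and prove that our construction is asymptotically unique. Above the threshold, every label-preserving rule loses a constant fraction of its effective calibration size. Section 6 concludes, and the proofs are in Appendix A1.

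### 1.3 Related Work

The closest work is [1], which supplies the problem and the idea of conditioning on a seen test label. Its weights come from the argument of Tibshirani et al. [3], which we use to analyze arbitrary rules. Other work on rare classes changes the coverage target [5, 6], while Das et al. [7] optimize the ratio of training to calibration sizes.

Our criterion for avoiding weights is a form of coarsening at random [8]. It is also related to the strong Markov property of Poisson hulls [9], where the retained points are a deterministic function of the data, and to data thinning [10]. The use of a parity check to obtain limited independence is classical.

The distributions we construct are hypergraph versions of Shearer's measure [11, 12]. Their nonnegativity depends on the zeros of independence polynomials, studied for hypergraphs by Bencs, Csikvári and Regts [13] and by Bencs and Buys [14]. We use the main theorem of [14] for existence when $d\ge3$, and Shearer's trees in the lower bound. To our knowledge, the connection with sample splitting, the lower bounds for arbitrary rules, and the uniqueness theorem are new.

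## 2 Preliminaries

### 2.1 Setup and Problem Statement

Let $Z_i=(X_i,Y_i)$, $i\in[n+1]$, be exchangeable. Each $Y_i=(Y_{i1},\dots,Y_{id})$ consists of $d$ labels from disjoint dictionaries. Ordinary classification, as in [1], is the case $d=1$. Let $\mathcal Y_n$ be the set of labels in $Y_{1:n}$, and let $H_{\rm seen}$ be the event that all labels of $Y_{n+1}$ belong to $\mathcal Y_n$. We assume $\mathbb P[H_{\rm seen}]>0$ whenever we condition on it.

A *pattern* $F$ is a finite indexed family of label vectors, such as $Y_{1:n}$. A subset $B\subseteq F$ is *removable* if every label of $F$ still appears in $F\setminus B$. An observation is *eligible* if it is removable on its own. Let $n_0$ be the number of eligible observations in $Y_{1:n}$, so that $n_0=n-M_1$ if $d=1$.

A *splitting rule* draws a calibration set $\mathcal D^{\rm cal}=A\subseteq[n]$ with probability $q(A\mid Z_{1:n})$, and uses the rest of $[n]$ for training. Write
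$$m=|\mathcal D^{\rm cal}|,\qquad \mathcal D^+=\mathcal D^{\rm cal}\cup\{n+1\},\qquad \mathcal T=\big(\mathcal D^{\rm cal},(Z_i)_{i\in[n]\setminus\mathcal D^{\rm cal}}\big).$$
We seek rules with two properties.

- A rule is *label-preserving* if $\mathcal D^{\rm cal}$ is always removable.
- A rule is *weight-free* if, under every exchangeable law, $(Z_j)_{j\in\mathcal D^+}$ is exchangeable given $\mathcal T$ and $H_{\rm seen}$.

The *calibration rate* of a label-preserving rule is $R_n=(m+1)/(n_0+1)\le1$.

Given a score function $s$ determined by $\mathcal T$, the unweighted conformal set $\hat C_\alpha(X_{n+1})$ contains those $y$, made of seen labels, for which
$$p(y):=\frac{1+\sum_{j\in\mathcal D^{\rm cal}}\mathbb I[s(Z_j)\ge s(X_{n+1},y)]}{m+1}>\alpha. \tag{1}$$
Its miscoverage on seen labels is
$$\mathrm{err}_n=\mathbb P[Y_{n+1}\notin\hat C_\alpha(X_{n+1})\mid H_{\rm seen}].$$

### 2.2 From Weighted to Weight-Free Splitting

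Any rule can be made valid by weighting [1, 3]. Write $Z^\tau=(Z_{\tau(1)},\dots,Z_{\tau(n+1)})$, where $\tau$ ranges over the permutations of $[n+1]$ that fix all training indices. The weights, evaluated at the true test point, are
$$w_j=\frac{\sum_{\tau:\tau(n+1)=j}q(\mathcal D^{\rm cal}\mid Z^\tau_{1:n})}{\sum_\tau q(\mathcal D^{\rm cal}\mid Z^\tau_{1:n})},\qquad j\in\mathcal D^+. \tag{2}$$
We measure their distance from uniformity and their effective sample size by
$$\delta=\frac12\sum_{j\in\mathcal D^+}\Big|w_j-\frac1{m+1}\Big|,\qquad \Delta_n=\mathbb E[\delta\mid H_{\rm seen}],\qquad n_{\rm eff}=\Big(\sum_{j\in\mathcal D^+}w_j^2\Big)^{-1}.$$
A label-preserving, weight-free rule has $\Delta_n=0$, and $n_{\rm eff}=m+1$ on $H_{\rm seen}$ (Lemma A1).

## 3 Parity Splitting

### 3.1 Construction and Validity

Fix $\rho\in[0,2^{-d}]$. Parity splitting has two steps, and runs in time $O(dn)$ once the data are grouped by label.

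1. Independently for each label, choose a uniformly random subset of odd size among the observations carrying that label, and *lock* it. To do this, toss a fair coin for all but one of these observations, and let the last one fix the parity.
2. Put each unlocked observation in $\mathcal D^{\rm cal}$ independently with probability $2^d\rho$.

**Theorem 1.** *Parity splitting satisfies, for every $A\subseteq[n]$,*
$$\mathbb P[A\subseteq\mathcal D^{\rm cal}\mid Z_{1:n}]=\rho^{|A|}\,\mathbb I[A\text{ is removable}]. \tag{3}$$
*It is label-preserving and weight-free. If the data are i.i.d. from $P$, then, given $\mathcal T$, the calibration points are i.i.d. from $P_{\rm seen}$, the law $P$ conditioned on all labels belonging to $\mathcal Y_n$.*

For intuition, take $d=1$ and $\rho=1/2$. A class of size $k$ has $2^{k-1}$ odd subsets, none of them empty. Every possible split therefore has probability $2^{|\mathcal Y_n|-n}$, whatever the class sizes. Exchanging a calibration point with a seen test point changes the class sizes, but it does not change this probability.

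Theorem 1 makes the usual theory of holdout samples available.

**Corollary 1.** *For any label-preserving, weight-free rule, $\mathrm{err}_n\le\alpha$. Let $\ell=\lfloor\alpha(m+1)\rfloor$. If the scores are almost surely distinct, the miscoverage given $\mathcal T$ and $H_{\rm seen}$ equals $\ell/(m+1)$. If the data are i.i.d., $s$ has a continuous distribution under $P_{\rm seen}$, and $\ell\ge1$, then, given $\mathcal T$,*
$$\mathbb P[Y_{n+1}\notin\hat C_\alpha(X_{n+1})\mid Z_{1:n},\mathcal D^{\rm cal},H_{\rm seen}]\sim\mathrm{Beta}(\ell,m+1-\ell).$$

In particular, (1) meets the requirement on the closed-set component of conformal Good–Turing classification [1, Theorem 6]. The tests for new labels are unaffected. The Beta law gives an exact counterpart to the rule of thumb for coverage fluctuations in [1, Appendix A6].

### 3.2 Prescribed Calibration Sizes and Cross-Validation

To target a calibration size $n^{\rm cal}$, Xie et al. choose $\rho$ from the data, and note that their theorem does not cover this choice. Parity splitting can prescribe the size directly.

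**Proposition 1.** *Let $d=1$. Replace step 2 by drawing $n^{\rm cal}$ unlocked observations uniformly without replacement, or all of them if there are fewer. This rule is label-preserving and weight-free. Whenever $n_0>2n^{\rm cal}$,*
$$\mathbb P[m\ne n^{\rm cal}\mid Z_{1:n}]\le\exp\{-(n_0-2n^{\rm cal})^2/(8n_0)\}.$$

For cross-validation with $d=1$, fix an odd number of folds $V\ge3$. Singletons belong to no fold. For a class of size $k\ge2$, choose $c_1,\dots,c_k\in\{1,-1,-2\}$ summing to zero. Draw the fold numbers $(v_1,\dots,v_k)\in\mathbb Z_V^k$ uniformly among the solutions of $\sum_ic_iv_i\equiv1\pmod V$, independently across classes.

**Proposition 2.** *Each fold has the law of the calibration set of parity splitting with $\rho=1/V$. Hence all $V$ models are trained on every observed label. The set of seen labels whose average p-value (1) across folds exceeds $\alpha$ has miscoverage at most $2\alpha$ given $H_{\rm seen}$.*

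## 4 Limits with One Label per Observation

Throughout this section, $d=1$.

### 4.1 Optimality of One Half

Call a rule *symmetric* if permuting the data permutes the law of $\mathcal D^{\rm cal}$ accordingly. Any rule can be made symmetric by first shuffling the data, which preserves both properties of Section 2.1.

**Theorem 2.** *Consider any symmetric, label-preserving, weight-free rule. If $z_{1:n}$ contains at least one singleton, then*
$$\mathbb P[i\in\mathcal D^{\rm cal}\mid Z_{1:n}=z_{1:n}]\le\tfrac12\,\mathbb I[i\text{ is eligible}]\qquad\text{for all }i\in[n].$$
*Parity splitting with $\rho=1/2$ attains equality for all $i$ and all samples.*

Thus a single singleton limits how much can be held out from every class, however large.

### 4.2 The Price of Exceeding One Half

One might give up exact exchangeability and hope that (1) remains nearly valid at higher rates. The highest rate is reached by the *anchor rule*, which trains on one uniformly chosen observation per class, independently across classes. Write $\bar R_n=\mathbb E[R_n\mid H_{\rm seen}]$.

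**Theorem 3.** *Fix $\alpha\in(0,1/2)$.*

*(i) Consider a rule that uses the anchor rule with some fixed probability, and parity splitting with $\rho=1/2$ otherwise. Under every exchangeable law and for every score,*
$$\mathrm{err}_n\le2\alpha\bar R_n.$$

*(ii) For every $\varepsilon>0$, there are distributions $P_n$ and a fixed score such that, with i.i.d. data from $P_n$, every label-preserving rule satisfies*
$$\mathrm{err}_n\ge(2-\varepsilon)\alpha\bar R_n-o(1).$$
*Under these distributions, the rules in (i) attain every limiting mean rate in $[1/2,1-\alpha]$.*

Together with Corollary 1, this shows that the optimal inflation of the miscoverage at mean rate $\rho\le1-\alpha$ is the factor $\max\{1,2\rho\}$. The lower bound holds even for rules that know $P_n$ and the score.

## 5 Limits with Any Number of Labels per Observation

### 5.1 Splitting up to Shearer's Constant

Define
$$\rho_1=\frac12,\qquad \rho_d=\frac{(d-1)^{d-1}}{d^d}\quad(d\ge2).$$
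For a pattern $F$, let
$$h_\rho(F)=\sum_{B\text{ removable in }F}(-\rho)^{|B|},\qquad q_\rho(B\mid F)=\rho^{|B|}\,h_\rho(F\setminus B)\,\mathbb I[B\text{ is removable}]. \tag{4}$$
Lemma A2 shows that $q_\rho$ is the only signed distribution satisfying (3). It therefore coincides with parity splitting when $\rho\le2^{-d}$.

**Theorem 4.** *For every $d\ge1$ and $\rho\in[0,\rho_d]$, the formula $q_\rho(\cdot\mid Y_{1:n})$ defines a splitting rule with all the properties stated in Theorem 1.*

For $d\le2$ we have $\rho_d=2^{-d}$. In particular, a quarter of the eligible user–item pairs can be held out in linear time without losing any user or item. For large $d$, the rate $\rho_d\sim1/(ed)$ is much larger than $2^{-d}$.

### 5.2 Asymptotic Uniqueness and a Matching Lower Bound

For the converse, we ask only that the weights be nearly uniform under a single distribution, which the rule may know.

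**Assumption 1.** The data are i.i.d., $Y_i$ is uniform on a product of $d$ dictionaries of size $K$, and $n/K\to\lambda\in(0,\infty)$. The features are arbitrary.

The *incidence graph* of a pattern joins each observation to its $d$ labels. The pattern is a *forest* if this graph has no cycle, which always holds when $d=1$. An *isolated copy* of $F=(y_e)$ is an injection $\iota:F\to[n]$ with two properties:

- $Y_{\iota(e),a}=Y_{\iota(e'),a}$ if and only if $y_{e,a}=y_{e',a}$, for all $e,e'\in F$ and $a\in[d]$;
- no observation outside $\iota(F)$ shares a label with one inside.

Let $N(F)$ count the isolated copies, and let $N(F,B)$ count those with $\iota^{-1}(\mathcal D^{\rm cal})=B$. We set $0/0=0$.

**Theorem 5.** *Under Assumption 1, for every nonempty forest $F$ there is a constant $C=C(F,d,\lambda)$ such that every label-preserving rule satisfies*
$$\mathbb E\left|\frac{N(F,B)}{N(F)}-q_{R_n}(B\mid F)\right|\le C\Delta_n+o(1)\qquad\text{for all }B\subseteq F.$$
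*The $o(1)$ term does not depend on the rule.*

For example, let $d=1$ and $\Delta_n\to0$. The fraction of classes of size $k$ that keep exactly $t$ training points must then be
$$\binom kt R_n^{k-t}\{(1-R_n)^t-(-R_n)^t\}+o_p(1).$$
If $R_n\to1/2$, almost all these classes keep an odd number of training points. The parity structure is therefore forced.

Above $\rho_d$, formula (4) is negative for some forest, so no rule can match it. This gives the lower bound.

**Theorem 6.** *Under Assumption 1, for every $\varepsilon>0$ there is $c=c(\varepsilon,d,\lambda)>0$ such that every label-preserving rule satisfies*
$$\Delta_n\ge c\,\mathbb P[R_n\ge\rho_d+\varepsilon]-o(1).$$
*If $\mathbb P[R_n\ge\rho_d+\varepsilon]\to1$, there are two consequences.*

*(i) With weights, $\mathbb E[n_{\rm eff}/(m+1)\mid H_{\rm seen}]\le1-4c^2/5+o(1)$.*

*(ii) Without weights, for every $\alpha\in(0,1)$, there are exchangeable laws and scores, with ties broken at random, for which $\mathrm{err}_n\ge\alpha+c\min\{\alpha,1-\alpha\}-o(1)$.*

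## 6 Discussion

Preserving every label is compatible with exact, unweighted calibration up to rate $\rho_d$ and, in general, no further. For ordinary classification, this range includes the rates used in the main experiments of [1].

Our results concern validity, label preservation and effective sample size. We have not run experiments, and we make no claim about prediction set sizes for a particular classifier. At small calibration rates, the rule of [1] already loses few labels, so the main gain there is exactness. The lower bounds rely on the presence of rare labels, and the constant in Theorem 6 may be small. Finally, for $d\ge3$ and $2^{-d}<\rho\le\rho_d$, we give a formula for the rule but no efficient exact sampler.

## A1 Mathematical Proofs

Write $z_{-A}=(z_i)_{i\in[n]\setminus A}$. We repeatedly use the following fact about disjoint subsets $A,B$ of a pattern $F$:
$$A\cup B\text{ is removable in }F\iff A\text{ is removable in }F\text{ and }B\text{ is removable in }F\setminus A. \tag{A1}$$

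### A1.1 Auxiliary Lemmas

**Lemma A1.** *A label-preserving rule is weight-free if and only if, for some function $g$,*
$$q(A\mid z_{1:n})=g(A,z_{-A})\,\mathbb I[A\text{ is removable}]. \tag{A2}$$
*In that case, the weights (2) are uniform on $H_{\rm seen}$, and with i.i.d. data the calibration points are i.i.d. from $P_{\rm seen}$ given $\mathcal T$.*

*Proof.* Let $\chi(z)$ indicate that all labels of the point $z$ appear in $z_{-A}$. Under (A2), the law of $Z_{1:(n+1)}$ on the event $\{\mathcal D^{\rm cal}=A\}\cap H_{\rm seen}$ has density
$$g(A,z_{-A})\prod_{j\in A\cup\{n+1\}}\chi(z_j)$$
with respect to the law of the data. This density is symmetric in the coordinates $A\cup\{n+1\}$, which gives conditional exchangeability and uniform weights. On $\{\mathcal D^{\rm cal}=A\}$ alone, the density is $g(A,z_{-A})\prod_{j\in A}\chi(z_j)$. Its product form gives the i.i.d. claim.

Conversely, assume the rule is weight-free. Let $A$ be removable in $z_{1:n}$, let $j\in A$, and let $z_{n+1}$ satisfy $\chi(z_{n+1})=1$. Take the data to be a uniform random permutation of $z_{1:(n+1)}$. The sequence $z$ and the sequence $z'$ obtained by swapping coordinates $j$ and $n+1$ have the same positive probability, and both lie in $H_{\rm seen}$. Conditional exchangeability therefore forces $q(A\mid z_{1:n})=q(A\mid z'_{1:n})$. Changing the coordinates in $A$ one at a time proves (A2). ∎

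**Lemma A2.** *For every pattern $F$, the function $q_\rho(\cdot\mid F)$ is the unique solution of*
$$\sum_{B\supseteq A}q(B)=\rho^{|A|}\,\mathbb I[A\text{ is removable}],\qquad A\subseteq F.$$
*In particular, taking $A=\emptyset$,*
$$\sum_{B\text{ removable}}\rho^{|B|}h_\rho(F\setminus B)=1. \tag{A3}$$

*Proof.* By Möbius inversion, the unique solution is
$$q(A)=\sum_{B\subseteq F\setminus A}(-1)^{|B|}\rho^{|A|+|B|}\,\mathbb I[A\cup B\text{ is removable}].$$
By (A1), this equals (4). ∎

Call a family $f_j(A,z)$, $j\in A\cup\{n+1\}$, *equivariant* if $f_j(A,z^\tau)=f_{\tau(j)}(A,z)$ for every permutation $\tau$ fixing $[n]\setminus A$ pointwise. The weights (2) are equivariant. The next lemma restates the argument of [3].

**Lemma A3.** *For exchangeable data, a label-preserving rule, and a bounded equivariant family evaluated at $(\mathcal D^{\rm cal},Z)$,*
$$\mathbb E[f_{n+1}\mid H_{\rm seen}]=\mathbb E\Big[\sum_{j\in\mathcal D^+}w_jf_j\ \Big|\ H_{\rm seen}\Big].$$

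*Proof.* Almost surely, $H_{\rm seen}$ is the event that all labels in $\mathcal D^+$ appear in the training set. This event is invariant under the permutations $\tau$. We may thus absorb its indicator into $f_j$ and prove the unconditional identity.

Fix $A$, and let $\bar q$ be the average of $q(A\mid Z^\tau_{1:n})$ over $\tau$. Averaging over $\tau$ and using exchangeability gives
$$\mathbb E[q(A\mid Z_{1:n})f_{n+1}]=\mathbb E\Big[\bar q\sum_jw_jf_j\Big].$$
Since $\sum_jw_jf_j$ is invariant, the same averaging shows that the right side equals $\mathbb E[q(A\mid Z_{1:n})\sum_jw_jf_j]$. Sum over $A$. ∎

### A1.2 Parity Splitting

*Proof of Theorem 1.* Let $I_y$ be the set of observations carrying label $y$. Its random odd subset cannot avoid $A$ if $I_y\subseteq A$. Otherwise it avoids $A$ with probability
$$2^{|I_y\setminus A|-1}/2^{|I_y|-1}=2^{-|A\cap I_y|}.$$
Since $\sum_y|A\cap I_y|=d|A|$, all of $A$ is unlocked with probability $2^{-d|A|}\mathbb I[A\text{ is removable}]$. Step 2 then gives (3). By Lemma A2, the rule equals $q_\rho$, which is label-preserving and has the form (A2). Lemma A1 completes the proof. ∎

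*Proof of Corollary 1.* Given $\mathcal T$ and $H_{\rm seen}$, the score function is fixed and the $m+1$ scores are exchangeable. The test point is missed exactly when its score exceeds the $\ell$-th largest calibration score, and never if $\ell=0$. This gives the first two claims. For the last, Lemma A1 shows that the conditional miscoverage is distributed as the $\ell$-th smallest of $m$ independent uniform variables, as in [4]. ∎

*Proof of Proposition 1.* The unlocked set has law $q_{1/2}$. The probability of selecting $A$ is a sum over unlocked sets $A\cup B$, with $B$ disjoint from $A$. Each term is $q_{1/2}(A\cup B\mid Y_{1:n})$ times a function of $|A|$ and $|B|$. By (A1), each term has the form (A2), so Lemma A1 applies.

The number of unlocked points has mean $n_0/2$. It is a function of at most $n_0$ fair coins, and changing one coin changes it by at most two. McDiarmid's inequality bounds the probability of a downward deviation $t$ by $\exp\{-t^2/(2n_0)\}$. Take $t=n_0/2-n^{\rm cal}$. ∎

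*Proof of Proposition 2.* Suitable coefficients exist: use pairs $(1,-1)$, together with one triple $(1,1,-2)$ if $k$ is odd. Each coefficient is invertible modulo $V$, so any $k-1$ fold numbers in a class are independent and uniform. The $k$ fold numbers are never all equal, because $\sum_ic_i=0$.

Hence each fold satisfies (3) with $\rho=1/V$, and Lemma A2 identifies its law. By Corollary 1, each fold yields a valid p-value given $H_{\rm seen}$. Twice the average of arbitrarily dependent valid p-values is valid, by a theorem of Rüschendorf (see [15]). ∎

### A1.3 Limits with One Label per Observation

*Proof of Theorem 2.* Ineligible observations are never held out. Let $i$ be eligible and let $j$ be a singleton. Obtain $z'$ from $z$ by replacing $z_i$ with a copy of $z_j$. The two samples have the same set of labels and agree outside $i$. Thus a set $A\ni i$ is removable in one exactly when it is removable in the other, and (A2) gives
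$$\mathbb P[i\in\mathcal D^{\rm cal}\mid z]=\mathbb P[i\in\mathcal D^{\rm cal}\mid z'].$$
In $z'$, the indices $i$ and $j$ form an entire class, so they are never both held out. By symmetry they are held out with equal probability, which is therefore at most $1/2$. Equality for parity splitting follows from (3). ∎

*Proof of Theorem 3(i).* Both sides are linear in the mixing probability, so it suffices to treat the two rules separately. Parity splitting has $\mathrm{err}_n\le\alpha$ and $\mathbb E[R_n\mid Z]=(n_0/2+1)/(n_0+1)\ge1/2$.

For the anchor rule, work on $H_{\rm seen}$ and let $k_y$ be the frequency of $y$ in $Y_{1:(n+1)}$. If $Z_j$ occupies the test position, the observed split has probability $\prod_y(k_y-\mathbb I[y=Y_j])^{-1}$. Hence $w_j$ is proportional to $k_{Y_j}/(k_{Y_j}-1)\le2$. Class $y$ has $k_y-1$ members in $\mathcal D^+$, so these ratios sum to $\sum_{y:k_y\ge2}k_y\ge n_0+1$. Therefore $w_j\le2/(n_0+1)$.

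Let $f_j$ indicate that $|\{i\in\mathcal D^+:s(Z_i)\ge s(Z_j)\}|\le\alpha(m+1)$. This family is equivariant, $f_{n+1}$ indicates miscoverage, and $\sum_jf_j\le\alpha(m+1)$. Thus $\sum_jw_jf_j\le2\alpha R_n$, and Lemma A3 gives the claim. ∎

*Proof of Theorem 3(ii).* *Construction.* For $\lambda>0$, put
$$\beta_1=1-e^{-\lambda},\qquad\beta_2=1-\beta_1/\lambda,\qquad\gamma=\beta_1/\beta_2.$$
Then $\gamma\le2$, which is equivalent to $\tanh(\lambda/2)\le\lambda/2$, and $\gamma\to2$ as $\lambda\downarrow0$. Fix $\lambda$ with $\gamma\ge2-\varepsilon$. Since $2\alpha<1$, there is $r\in(0,1)$ such that
$$r\beta_1=2\alpha\sigma,\qquad\text{where }\sigma=1-r+r\beta_1.$$
Let $L=\lceil rn/\lambda\rceil$. Under $P_n$, label $0$ has probability $1-r$, and each label $1,\dots,L$ has probability $r/L$. Use the score $s(x,y)=y$.

*Occupancy counts.* For $u\in[0,1]$, let $G_u$ be the set of the $\lfloor uL\rfloor$ largest labels. By the occupancy means and the bounded differences inequality,
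$$\frac{|\{i\le n:Y_i\in G_u\}|-|G_u\cap\mathcal Y_n|}{n}\to ur\beta_2,\qquad P_n(Y\in G_u\cap\mathcal Y_n)\to ur\beta_1$$
in probability. Both limits are uniform in $u$, because the left sides are monotone in $u$ and the limits are continuous. Similarly, $n_0/n$ and $\mathbb P[H_{\rm seen}\mid Z_{1:n}]$ tend to $\sigma$.

*Miscoverage.* Fix $\eta>0$ and set
$$U=\big(\min\{1,\alpha\sigma R_n/(r\beta_2)\}-\eta\big)_+.$$
A label-preserving rule keeps at least one observation per seen label. On $\{U>0\}$, the number of calibration points with labels in $G_U$ is therefore at most $n\{\alpha\sigma R_n-\eta r\beta_2+o_p(1)\}$. Meanwhile, $\alpha(m+1)=n\{\alpha\sigma R_n+o_p(1)\}$. With probability tending to one, (1) thus excludes all of $G_U$.

Given the data and the split, the probability that the test label is seen and missed is then at least
$$Ur\beta_1-o_p(1)\ge\min\{2\alpha\sigma,\gamma\alpha\sigma R_n\}-\eta-o_p(1)=\gamma\alpha\sigma R_n-\eta-o_p(1).$$
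All error terms are uniform over rules. Take expectations, divide by $\mathbb P[H_{\rm seen}]\to\sigma$, and let $\eta\downarrow0$. Since $\bar R_n=\mathbb E[R_n]+o(1)$, the bound follows.

*Attainable rates.* The rate of parity splitting tends to $1/2$. The rate of the anchor rule tends to
$$(1-r+r\beta_2)/\sigma=1-2\alpha(1-1/\gamma)\ge1-\alpha.$$
Mixtures give all intermediate mean rates. ∎

### A1.4 Limits with Any Number of Labels per Observation

*Proof of Theorem 4.* For $d\le2$, this is Theorem 1. For $d\ge3$ we use [14, Theorem 1.1]: if a hypergraph with nonempty edges has maximum degree at most $d$, then $\sum_Bt^{|B|}\ne0$ for all complex $|t|\le\rho_d$, where the sum runs over vertex sets containing no edge.

Given $F$, take its observations as vertices. For each label, take as an edge the set of observations carrying it. The maximum degree is at most $d$, and the sets containing no edge are exactly the removable sets. Thus $h_\rho(F)\ne0$ for $\rho\in[0,\rho_d]$. Since $h_0(F)=1$, continuity gives $h_\rho(F)>0$ on this interval. Hence $q_\rho\ge0$, and Lemmas A2 and A1 give the result. ∎

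*Proof of Theorem 5.* Write $U\approx W$ if $\mathbb E|U-W|\le C\Delta_n+o(1)$, where neither $C$ nor the $o(1)$ term depends on the rule. If $B$ is not removable, both quantities in the theorem vanish. We therefore assume it is removable.

*Step 1: counting copies.* Let $F$ have $v_a$ distinct labels in coordinate $a$, and $v=\sum_av_a$ in total. Its incidence graph has $|F|+v$ vertices and $d|F|$ edges, and hence $\kappa=v-(d-1)|F|$ components. Writing $(n)_k$ for a falling factorial,
$$\mathbb E[N(F)]=(n)_{|F|}\prod_{a=1}^d\frac{(K)_{v_a}}{K^{|F|}}\Big(1-\frac{v_a}K\Big)^{n-|F|}=\{1+o(1)\}\nu(F),$$
where $\nu(F):=n^{|F|}K^{v-d|F|}e^{-\lambda v}$ is of order $n^\kappa$.

An isolated copy maps the components of $F$ onto $\kappa$ components of the sample. There are therefore $O(n^\kappa)$ copies, and $O(n^{\kappa-1})$ of them use any given component. Adding an observation replaces at most $d$ components by one, so it creates or destroys $O(n^{\kappa-1})$ copies. These bounds are deterministic.

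The Efron–Stein inequality now gives $\operatorname{Var}N(F)=O(n^{2\kappa-1})$. Thus the variables $x(F,B):=N(F,B)/\nu(F)$ are bounded, and
$$\sum_{B\text{ removable}}x(F,B)=N(F)/\nu(F)\to1\quad\text{in }L^1. \tag{A4}$$
By the occupancy means and bounded differences, $n_0/n$ and $\mathbb P[H_{\rm seen}\mid Z_{1:n}]$ both tend in $L^1$ to $\sigma:=(1-e^{-\lambda})^d$.

*Step 2: exchanging one point.* Fix $e\in B$, and write $F'=F\setminus\{e\}$ and $B'=B\setminus\{e\}$. We claim that
$$x(F,B)\approx R_n\,x(F',B'). \tag{A5}$$
The forest $F'$ has the same labels as $F$, so $\nu(F')K^{-d}=\nu(F)/n$. Define
$$D=\frac{m+1}{n}\,x(F',B')-\sigma\,x(F,B).$$
Let $x^+$ and $D^+$ be the same quantities with copies counted in $Y_{1:(n+1)}$ and with $\mathcal D^+$ in place of $\mathcal D^{\rm cal}$, keeping $m$ and the normalizations unchanged. They are invariant under permutations of the points in $\mathcal D^+$. By Step 1, they differ from $x$ and $D$ by $O(1/n)$. Put $\phi(t)=\max\{-1,\min\{1,\sqrt n\,t\}\}$, so that $\phi(D^+)=\phi(D)+O(n^{-1/2})$.

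For $j\in\mathcal D^+$, let $g_j$ count the isolated copies $\iota$ of $F$ in $Y_{1:(n+1)}$ with $\iota^{-1}(\mathcal D^+)=B$ and $\iota(e)=j$. Since $g_j=O(n^{\kappa-1})$, the equivariant family
$$f_j=\phi(D^+)\,(m+1)\,g_j/\nu(F)$$
is bounded by a constant. Lemma A3 therefore gives
$$\Big|\mathbb E\Big[\mathbb I[H_{\rm seen}]\Big(f_{n+1}-\frac1{m+1}\sum_{j\in\mathcal D^+}f_j\Big)\Big]\Big|\le C\Delta_n. \tag{A6}$$

We evaluate the two terms in (A6). A copy counted by $g_{n+1}$ restricts to a copy counted by $N(F',B')$. Conversely, every label of $e$ appears in $F'$. Each copy counted by $N(F',B')$ therefore extends to one counted by $g_{n+1}$ for exactly one value of $Y_{n+1}$, and that value consists of seen labels. Hence $g_{n+1}=0$ outside $H_{\rm seen}$, and
$$\mathbb E[g_{n+1}\mid Z_{1:n},\mathcal D^{\rm cal}]=K^{-d}N(F',B').$$
The first term is thus
$$\mathbb E\Big[\phi(D)\,\frac{m+1}n\,x(F',B')\Big]+o(1).$$
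Since $\sum_jg_j=\nu(F)x^+(F,B)$, the second term is
$$\mathbb E\big[\mathbb I[H_{\rm seen}]\,\phi(D^+)\,x^+(F,B)\big]=\mathbb E[\phi(D)\,\sigma\,x(F,B)]+o(1).$$

So (A6) gives $\mathbb E[D\phi(D)]\le C\Delta_n+o(1)$. As $|t|\le t\phi(t)+n^{-1/2}$, we obtain $D\approx0$. Finally, $(m+1)/n-\sigma R_n\to0$ in $L^1$, which proves (A5).

*Step 3: inversion.* By (A1), we can apply (A5) to the elements of $B$ in turn. Since $R_n\le1$, this gives
$$x(F,B)\approx R_n^{|B|}\,x(F\setminus B,\emptyset). \tag{A7}$$
Substituting in (A4),
$$\sum_{B\text{ removable}}R_n^{|B|}\,x(F\setminus B,\emptyset)\approx1.$$
Compare this with (A3) at $\rho=R_n$. In both sums, the term $B=\emptyset$ has coefficient one, and all other terms involve smaller nonempty forests. Induction on $|F|$ gives $x(F,\emptyset)\approx h_{R_n}(F)$. By (A7), $x(F,B)\approx q_{R_n}(B\mid F)$. The theorem now follows from (A4), because
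$$|N(F,B)/N(F)-x(F,B)|\le|1-N(F)/\nu(F)|.\qquad∎$$

**Lemma A4.** *For every $\rho>\rho_d$, there is a forest $F$ with $h_\rho(F)<0$.*

*Proof.* If $d=1$, two observations with the same label give $h_\rho=1-2\rho<0$.

For $d\ge2$, we use Shearer's trees [11]. For a graph $\Gamma$, let $I(\Gamma)=\sum_B(-\rho)^{|B|}$, summed over independent sets. Let $\Gamma_l$ be the complete $(d-1)$-ary tree of depth $l$. Put $I_l=I(\Gamma_l)$ and $J_l=I(\Gamma_l-\text{root})$. Then $I_0=1-\rho$, $J_0=1$, and
$$J_{l+1}=I_l^{d-1},\qquad I_{l+1}=I_l^{d-1}-\rho J_l^{d-1}.$$
Suppose all $I_l$ were positive. The ratios $t_l=I_l/J_l$ would lie in $(0,1)$ and satisfy $t_{l+1}=1-\rho/t_l^{d-1}$. Since $t^{d-1}(1-t)\le\rho_d$ on $[0,1]$,
$$t_l-t_{l+1}=\frac{\rho-t_l^{d-1}(1-t_l)}{t_l^{d-1}}\ge\rho-\rho_d$$
for all $l$, which is impossible. Take the first $l$ with $I_l\le0$, so that $J_l>0$. Attaching a new leaf to the root gives a tree $\Gamma$ of maximum degree at most $d$ with $I(\Gamma)=I_l-\rho J_l<0$.

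Properly color the edges of $\Gamma$ with $d$ colors, and create one observation per vertex. Vertices joined by an edge of color $a$ share their $a$-th label. If a vertex has no edge of color $a$, it shares its $a$-th label with a new auxiliary observation. No other labels are shared.

The resulting pattern $F$ is a forest. Each auxiliary observation has a label of its own, because $d\ge2$, and so is not eligible. The removable sets are therefore exactly the independent sets of $\Gamma$, and $h_\rho(F)=I(\Gamma)<0$. ∎

*Proof of Theorem 6.* We may assume $\rho_d+\varepsilon\le1$. By Lemma A4, continuity in $\rho$, and compactness, there are finitely many forests $F_i$ and an $\eta>0$ such that
$$\sum_i\max\{-h_\rho(F_i),0\}\ge\eta\qquad\text{for all }\rho\in[\rho_d+\varepsilon,1].$$
Apply Theorem 5 to each $F_i$ with $B=\emptyset$. Since $N(F_i,\emptyset)\ge0$,
$$\eta\,\mathbb P[R_n\ge\rho_d+\varepsilon]\le\sum_i\mathbb E\big[\max\{-h_{R_n}(F_i),0\}\big]\le C\Delta_n+o(1).$$
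This proves the main bound with $c=\eta/C$.

*Effective sample size.* The Cauchy–Schwarz inequality gives $4\delta^2\le(m+1)/n_{\rm eff}-1$. Since $\delta\le1$,
$$\frac{n_{\rm eff}}{m+1}\le\frac1{1+4\delta^2}\le1-\frac45\delta^2.$$
Jensen's inequality gives (i).

*Undercoverage.* Condition on the multiset $\mathcal B$ of $Z_1,\dots,Z_{n+1}$. The conditional law is exchangeable, and under it $\mathcal T$ determines the multiset $\{Z_j\}_{j\in\mathcal D^+}$. By equivariance, $w_j$ is then a function of $\mathcal T$ and $Z_j$. Use this function as the score.

With ties broken at random, the test point is missed exactly when it is among the $\ell=\lfloor\alpha(m+1)\rfloor$ highest scores. Apply Lemma A3 with $f_j$ equal to the probability, over the tie-breaking, that $j$ is among them. The miscoverage equals the expected sum of the $\ell$ largest weights, given $H_{\rm seen}$.

Let $W(i)$ be the sum of the $i$ largest weights. The function $W(i)-i/(m+1)$ is concave, vanishes at $0$ and $m+1$, and has maximum $\delta$. Writing $b=\ell/(m+1)$, it follows that
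$$W(\ell)\ge b+\delta\min\{b,1-b\}\ge\alpha+\delta\min\{\alpha,1-\alpha\}-\frac2{m+1}.$$
Under Assumption 1 and the condition on $R_n$, we have $m\to\infty$ in probability. Averaged over $\mathcal B$ given $H_{\rm seen}$, the miscoverage is therefore at least $\alpha+\Delta_n\min\{\alpha,1-\alpha\}-o(1)$. For each $n$, some multiset attains at least this average, and its uniform random permutation is the exchangeable law required in (ii). ∎
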